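# Network Degree and the Sample Size Needed to Compare Multiple Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for comparing cyclic causal networks with instrumental variables rely on a sparse reduced form, which a single long feedback loop destroys. We remove this requirement. For well-conditioned networks on $p$ nodes with in-degree $s$ and out-degree $r\ge s$, we estimate every baseline and differential effect at the minimax rate and recover signs at the optimal signal strength. This takes $sr$ observations per cohort, up to logarithmic factors. Hidden confounding and unknown correlation among instruments are allowed, and no irrepresentable condition is used. A lower bound shows that the product $sr$ is necessary. When the degrees are small powers of $p$, the sample complexity is exactly of order $sr\log p$. The estimator attaining this threshold uses exhaustive search. A polynomial-time version is equally accurate with a sample size polynomial in $s$, $r$ and $\log p$.

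## 1 Introduction

Gene regulation involves feedback, and its changes between healthy and diseased cohorts are often the object of study. Structural equations with genetic instrumental variables (IVs) describe both features. We ask how many observations are needed to find the drivers of each node and their changes across cohorts.

Chen et al. [2] proposed two-stage penalized least squares for one network, and Ren and Zhang [3] extended it to two. Jiang and Zhang [1] treated $K$ networks with NetANOVA. For the vector $\beta_i$ of baseline and differential effects on node $i$, with support $S_i$, their Theorem 4.1 gives
$$\|\hat\beta_i-\beta_i\|^2\lesssim |S_i|\,g_n\{d\vee\log(pK/\delta)\vee\|\pi\|_{2\max}^2\vee\log(d/\delta_{\min})\}/n. \tag{1}$$
Here $d$ bounds the number of nonzero entries in a column of the reduced form, and $g_n$ is at least the largest $\ell_1$ norm of such a column. Their sign consistency also needs an irrepresentable condition. Since $d$ generically counts the IVs of all ancestors of a node, a directed cycle through the network already forces $d\ge p$.

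Zhu [4] and Gold et al. [5] also assume a sparse or approximately sparse first stage. Gautier et al. [6] avoid the first stage, but their bounds involve sup-norm sensitivities of the covariance between instruments and regressors. Belloni et al. [7] obtain the usual sparse rate when small submatrices of that covariance are well conditioned, and Chernozhukov et al. [8] use a sup-norm identification condition for networks. We show that these sensitivities can be smaller than any fixed negative power of the degree. De Paula et al. [9] penalize the structural matrix with the number of nodes fixed. Hütter and Rigollet [10] obtain nearly minimax Frobenius rates for cyclic models, using interventions, independent errors and a sample size polynomial in $p$.

We improve Theorem 4.1 of [1] in three ways.

1. The factors $g_n$ and $d$ and the irrepresentable condition disappear. The resulting error bound and signal threshold are optimal.
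2. The reduced form may be dense. We use the sparsity of all the structural equations together to learn instruments for each one.
3. We determine the required sample size in terms of the degrees. To our knowledge, neither the sufficiency nor the necessity of the product $sr$ was known.

Section 2 states the model, Section 3 the estimator and Section 4 the theorems. Section 5 is a discussion. Proofs are in the appendices.

## 2 A Structural Model for Several Networks

### 2.1 Model specification

We use the model of [1]. Cohort $k\le K$ has $n_k$ independent, identically distributed, centered observations, forming the rows of
$$Y^{(k)}=Y^{(k)}\Gamma^{(k)}+X^{(k)}\Phi^{(k)}+\epsilon^{(k)}.$$
There are $p\ge2$ endogenous and $q$ exogenous variables, and $\Gamma^{(k)}$ has zero diagonal. Put $n=\sum_kn_k$ and $n_{\min}=\min_kn_k$. Within a cohort we drop the superscript, write $(x,y,\epsilon)$ for one observation, and set
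$$A=I-\Gamma,\qquad \Pi=\Phi A^{-1},\qquad \Sigma=\operatorname{Cov}(x).$$
The reduced form is $Y=X\Pi+\epsilon A^{-1}$.

### 2.2 Baseline and differential effects

Let $\gamma_i^{(k)}$ be column $i$ of $\Gamma^{(k)}$ without its diagonal entry. The baseline effects are $\beta_i^{(K)}=\gamma_i^{(K)}$, and the differential effects are $\beta_i^{(k)}=\gamma_i^{(k)}-\gamma_i^{(K)}$ for $k<K$. Stack them into $\beta_i$, with support $S_i$.

Let $\mathcal T(B_1,\dots,B_K)$ be the matrix that maps $\beta_i$ to the stacked vectors $B_k\gamma_i^{(k)}$. The design for node $i$ is $\Upsilon=\mathcal T(Y^{(1)}_{-i},\dots,Y^{(K)}_{-i})$.

### 2.3 Instruments, conditioning and degrees

**Assumption 1.** The IV sets $\mathcal I_1,\dots,\mathcal I_p$ are known, nonempty and disjoint. In each cohort, column $i$ of $\Phi$ is supported on $\mathcal I_i$, and $x$ is independent of $\epsilon$.

**Assumption 2.** For a constant $M\ge2$ and every cohort, the singular values of $A$, the eigenvalues of $\Sigma$ and the column norms of $\Phi$ lie in $[1/M,M]$. The vectors $x$ and $\epsilon$ have sub-Gaussian norm at most $M$. Also, $n_K\ge n/M$.

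The covariances of $x$ and $\epsilon$ are unknown and may be dense and cohort-specific. The number of cohorts may grow.

Let $s\le r\le p$ be integers such that $|S_i|\le s$ and $|\mathcal I_i|\le s$ for all $i$, and every row of every $\Gamma^{(k)}$ has at most $r$ nonzero entries. For $\delta\in(0,1/2]$ put
$$\ell=\log(pqK/\delta),\qquad b=\lceil\sqrt{s/\ell}\,\rceil,\qquad T=1+\lceil\log(2p)/\log(2b)\rceil .$$
Constants $c,C$, including tuning constants, depend only on $M$ unless stated otherwise.

## 3 Model Building

Split each cohort in half. The first half produces an estimate $W$ of $\Pi$. On the second half, $XW$ serves as an instrument, as in split-sample IV estimation [12]. For this purpose $W$ needs only a small constant error.

### 3.1 The disassociation stage

Stack $\Gamma$ above $\Phi$ to form $\Theta$, and let $U=[Y,X]$, so that $Y=U\Theta+\epsilon$. For a candidate $\Theta'$ write $A'=I-\Gamma'$ and $\Pi(\Theta')=\Phi'A'^{-1}$. Let $D_W=[W,I_q]$. The symbols $|\cdot|_0,|\cdot|_1,|\cdot|_\infty$ are entrywise. We give three versions of this stage.

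**Version (a): shrinking lists.** Divide the half into $T$ batches. Set $\hat\Theta_0=0$, $m_t=(2b)^{T-t}$ and $\tau=c_0/\sqrt{sr}$, with $c_0$ a small constant. Define three sets.

- $\mathcal P$ contains the $\Theta'$ with $|\Theta'|_\infty\le M$ and the IV pattern of Assumption 1, whose block $\Gamma'$ has zero diagonal, at most $s$ nonzeros per column and at most $r$ per row.
- $\mathcal L_t$ contains $0$ and all matrices $\Pi(\hat\Theta_{t-1}+Z)$ that exist and have operator norm at most $2M^2$. Here $Z$ ranges over the *admissible* matrices, those with $|Z|_0\le sm_t$ and entries in $\tau\mathbb Z\cap[-3M,3M]$.
- $\mathcal V_t$ contains the $(p+q)\times p$ matrices $V$ with $\|V\|_F\le1$, $|V|_0\le3sm_t$ and at most $2r$ nonzeros per row.

On batch $t=1,\dots,T$ compute
$$\hat\Theta_t\in\arg\min_{\Theta'\in\mathcal P}\ \max_{W\in\mathcal L_t,\,V\in\mathcal V_t}\langle XD_WV,\ Y-U\Theta'\rangle . \tag{2}$$
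Return $W=\Pi(\hat\Theta_T)$. Each list will contain a good instrument matrix, although we do not know which member it is. Testing against all members gives an estimate accurate enough to shorten the next list.

**Version (b): bounded reduced form.** If $|\Pi_j|_1\le\Lambda$ for all columns $j$, where $\Lambda\ge1$, take $W_j\in\arg\min_{|w|_1\le\Lambda}\|Y_j-Xw\|^2$.

**Version (c): convex programs.** This version replaces the search in (a) by repeated regression on the current predictions. It is specified in Appendix B.2.3.

### 3.2 The inference stage

Fix node $i$ and use the second halves. Let $P_i$ project out $X^{(k)}_{\mathcal I_i}$ within each cohort, and let $\Omega$ multiply the block $\beta_i^{(k)}$ by $\sqrt{n_k}$. With $Y_i$ stacked over cohorts, put
$$\Psi=P_i\,\mathcal T(X^{(1)}W^{(1)}_{-i},\dots,X^{(K)}W^{(K)}_{-i})\,\Omega^{-1},\qquad J=\Psi^\top\Upsilon\Omega^{-1},\qquad g=\Psi^\top Y_i .$$
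For small constants $\mu,\omega$, define the coordinatewise firm threshold [13]
$$f_\lambda(z)=\operatorname{sign}(z)\min\{|z|,(1+\omega)(|z|-\lambda)_+\}.$$

> **Algorithm 1.**
> 1. Compute $W^{(k)}$ for each cohort by version (a), (b) or (c).
> 2. Set $\lambda=C\sqrt\ell$ and $\lambda_t=\max\{\lambda,\,C\sqrt n(1-\omega)^t\}$.
> 3. For each node in parallel, start at $\theta^0=0$ and run $\lceil C\log n\rceil$ steps of $\theta^{t+1}=f_{\lambda_t}\big(\theta^t+\mu(g-J\theta^t)\big)$.
> 4. Return $\hat\beta_i=\Omega^{-1}\hat\theta$, where $\hat\theta$ is the last iterate.

The decreasing thresholds follow Ndaoud [14], and our separation of strong from weak effects follows Zhang [15]. Neykov et al. [11] use positivity of the symmetric part of an IV Jacobian as a sufficient condition. Our first stage constructs instruments with this property on sparse vectors.

## 4 Theoretical Analysis

**Theorem 4.1.** *There are constants $C_0,C_1,C_2$, depending only on $M$, with the following property. Let Assumptions 1 and 2 hold, together with the condition for the version used:*
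$$\text{(a) } n_{\min}\ge C_0\,sr\,\ell\,T,\qquad \text{(b) } n_{\min}\ge C_0\,s^2\Lambda^2\ell,\qquad \text{(c) } n_{\min}\ge C_0\,s^8r^3\ell^3 .$$
*Let $w_i$ be the number of pairs $(j,k)$ with $0<|\beta^{(k)}_{ij}|<C_1\sqrt{\ell/n_k}$. With probability at least $1-\delta$, simultaneously for all nodes $i$:*

1. *(Error bound)*
$$\sum_{k=1}^Kn_k\|\hat\beta_i^{(k)}-\beta_i^{(k)}\|^2\le C_2\min\{|S_i|\,\ell,\ \ |S_i|+(1+w_i)\ell\}.$$
2. *(Sign recovery) If $w_i=0$, then $\operatorname{sign}(\hat\beta_i)=\operatorname{sign}(\beta_i)$.*

For a bounded number of comparable cohorts, as in [1], part 1 gives $\|\hat\beta_i-\beta_i\|^2\lesssim|S_i|\ell/n$ in place of (1). Without weak effects it gives $(|S_i|+\ell)/n$. With many cohorts, the baseline is estimated at the rate of the pooled sample, since $n_K\asymp n$.

Version (b) addresses the regime of [1] and places no restriction on out-degree. The proof of (1) uses $n\gtrsim s^2\Lambda^2\{d\vee\log(1/\delta_{\min})\}$, with $\Lambda$ the largest column $\ell_1$ norm [1, Theorem B.3], whereas (b) does not involve $d$. Versions (a) and (c) assume nothing about the reduced form beyond Assumption 2. Versions (b) and (c) need only linear algebra and polynomially many convex programs of polynomial size.

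The next theorem shows that the product $sr$ is unavoidable, even for the sign of a single large effect.

**Theorem 4.2.** *For each $a\ge1$ there are $M_a,C_a$ such that the following holds. Let $M\ge M_a$, $2\le s\le r\le s^a$, $p=q\ge s^{C_a}$ and $n\le sr\log(s)/8$. For any estimator, there is a Gaussian model satisfying the distributional assumptions and degree bounds of Section 2 in which node 1 has one driver, with effect $\pm1$, and the estimated sign of that effect is wrong with probability at least $1/3$.*

In this range, for a bounded number of comparable cohorts, condition (a) is optimal up to logarithmic factors. If also $s\ge p^\alpha$ for a fixed $\alpha>0$ and $\delta=1/p$, then $T=O(1)$. **The sample complexity of both parts of Theorem 4.1 is then of exact order $sr\log p$.**

The same construction separates Theorem 4.1 from earlier bounds. For $r=s$ and any fixed integer $L\ge3$, it gives networks with $M=O(L)$ and a node $j$ satisfying
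$$|\Pi_j|_1\ge s^{L/2},\qquad |\mathbb E\,xy_j|_\infty\le s^{-L/2}.$$
Bounds based on first-stage sparsity or sup-norm sensitivity need $n\gtrsim s^L$ there. The powers of $s$ in (a) and (c) do not depend on $L$.

Finally, the rate $s\ell$ and the signal threshold are optimal.

**Theorem 4.3.** *Let $M$ and $p=q$ be large enough, $s\le\sqrt p$, $n_K\ge n/M$ and $n_{\min}\ge s\log(pK)$. There is a family of models satisfying Section 2 whose nonzero effects all equal $c\sqrt{\log(pK)/n_k}$. Over this family, any estimator has worst-case probability at least $1/2$ of each of the events*
$$\sum_kn_k\|\hat\beta_1^{(k)}-\beta_1^{(k)}\|^2\ge c's\log(pK),\qquad \operatorname{sign}(\hat\beta_1)\ne\operatorname{sign}(\beta_1).$$

## 5 Discussion

The complexity of the reduced form does not affect the attainable accuracy. What it can affect is the sample size at which useful instruments become available, and the degrees of the network bound that sample size. Below the threshold, many individually undetectable edges can together hide the instrument of one node. Above it, the undetected edges form a matrix of small operator norm and do no harm.

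## A Notation and Standard Facts

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $N$ for the size of the current batch and always condition on earlier batches. "With high probability" means outside an event of probability $e^{-C'\ell}$, where $C'$ can be made as large as desired. We use $O(K^2p^2\ell^2)$ such events, so their total probability is at most $\delta$.

**(F1)** Fix at most $e^k$ subspaces of $\mathbb R^{q+p}$ of dimension at most $k$, where $\ell\le k\le N$. With high probability, the empirical covariance of $(x,\epsilon)$ is within $C\sqrt{k/N}$ of its mean as a bilinear form on each subspace. This is Bernstein's inequality with a net argument [20].

**(F2)** The squared sub-Gaussian norm of a sum of independent centered variables is at most $C$ times the sum of their squared norms. A vector in $\mathbb R^k$ of sub-Gaussian norm $\sigma$ has squared length at most $C\sigma^2(k+t)$ with probability at least $1-e^{-t}$ [20].

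**(F3)** If each row of $\Delta$ has at most $r$ nonzeros, then $\|\Delta\|^2\le r\max_i\|\Delta_i\|^2$. This follows from Cauchy–Schwarz in each row.

**(F4)** Let $B_j$ be independent centered $d_1\times d_2$ matrices of norm at most $u$, and suppose $\|\sum\mathbb EB_jB_j^\top\|$ and $\|\sum\mathbb EB_j^\top B_j\|$ are at most $v$. Then [21, Theorem 6.1.1]
$$\mathbb E\Big\|\sum B_j\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac u3\log(d_1+d_2).$$

## B Detailed Theoretical Analysis

### B.1 General results

Multiplying on the right by $A'$ verifies the identity
$$\Pi(\Theta')-\Pi(\Theta)=D_{\Pi(\Theta)}(\Theta'-\Theta)A'^{-1}. \tag{3}$$

**Lemma B.1.** *Let $\Phi$ have the IV pattern. Suppose its column norms and the singular values of $A$ lie in $[1/(2M),2M]$, and $|A_{ii}|\ge1/2$. If $v_i=0$ and $u$ is supported on $\mathcal I_i$, then $\|\Phi A^{-1}v+u\|\ge c(\|v\|+\|u\|)$.*

*Proof.* Put $w=A^{-1}v$ and $z=\Phi w+u$. The coordinates of $z$ outside $\mathcal I_i$ give $\|w_{-i}\|\le2M\|z\|$. The equation $(Aw)_i=0$ gives $|w_i|\le4M\|w_{-i}\|$. Hence $\|w\|\le C\|z\|$, and the same bound follows for $v=Aw$ and $u=z-\Phi w$. ∎

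**Theorem B.2.** *Fix $\eta\in(0,1)$ and $h\ge1$. For suitable constants depending on $(M,\eta,h)$, each version, under its condition in Theorem 4.1, returns with high probability a matrix $W$ such that*
$$\|(W-\Pi)v\|\le\eta\|v\|\quad\text{whenever }|v|_0\le hs. \tag{4}$$

### B.2 Proof of Theorem B.2

We may assume that $\eta$ is small in terms of $M$.

#### B.2.1 Version (a)

We prove by induction that at round $t$ some admissible $Z$ satisfies
$$\|\hat\Theta_{t-1}+Z-\Theta\|\le C_*c_0, \tag{5}$$
where $C_*$ is an absolute constant. For small $c_0$, (3) and (5) give a matrix $W^*\in\mathcal L_t$ with $\|W^*-\Pi\|\le\eta$. It is independent of batch $t$.

For $t=1$, round $\Theta$ to $\tau\mathbb Z$. The result has at most $2sp\le sm_1$ nonzeros, and (F3) gives (5). Now assume (5) at round $t$, and put $m=m_t$ and $\Delta=\Theta-\hat\Theta_t$. The matrix $\Delta$ has at most $3s$ nonzeros per column and $2r$ per row.

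*Step 1: the objective at the truth.* Since $N\ge Cr\ell$, (F1) gives $\|\epsilon v\|^2\le CN\|v\|^2$ for all $2r$-sparse $v$. Condition on such an error matrix $\epsilon$, which is independent of $X$. Applying this bound to each row of $V\in\mathcal V_t$ gives $\|\epsilon V^\top\|_F^2\le CN$. By (F2),
$$N^{-1}\langle XD_WV,\epsilon\rangle=N^{-1}\sum_{l\le N}x_l^\top D_WV\epsilon_l$$
has sub-Gaussian norm at most $C/\sqrt N$.

There are at most $e^{Csm\ell}$ pairs consisting of a matrix $W\in\mathcal L_t$ and a support for $V$. Each support has size at most $3sm$. By (F2) and a union bound, the objective in (2) at $\Theta$ is at most $C\sqrt{Nsm\ell}$ with high probability. The same bound then holds at the minimizer.

*Step 2: the largest columns.* Let $\Delta'$ keep the $m$ columns of $\Delta$ of largest norm, or all columns if $m\ge p$, and set the others to zero. For a possible column $v$ of $\Delta$, the quantity $N^{-1}(XD_{W^*}v)^\top Uv$ has mean $(D_{W^*}v)^\top\Sigma D_\Pi v$. By Lemma B.1 this mean is at least $(c-C\eta)\|v\|^2$. By (F1) the deviation is at most $C\sqrt{s\ell/N}\|v\|^2$, uniformly in $v$.

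Sum over the columns of $\Delta'$. Since $\pm\Delta'/\|\Delta'\|_F\in\mathcal V_t$ when $\Delta'\neq0$, Step 1 gives
$$c\|\Delta'\|_F^2\le N^{-1}\langle XD_{W^*}\Delta',U\Delta\rangle\le C\sqrt{sm\ell/N}\,\|\Delta'\|_F .$$
For large $C_0$ we obtain $\|\Delta'\|_F^2\le c_0^2m/(6r)$. Each remaining column therefore has squared norm at most $c_0^2/(6r)$, and (F3) gives $\|\Delta-\Delta'\|\le c_0$.

*Step 3: shortening the list.* We use randomized rounding, as in [16]. Delete the entries of $\Delta'$ of size at most $\tau$, which costs at most $\sqrt6c_0$ in operator norm. Round each other entry, independently and without bias, to an adjacent multiple of $b\tau$. Call the result $Z$. Its entries lie in $\tau\mathbb Z\cap[-3M,3M]$.

An entry $z$ with $|z|>\tau$ stays nonzero with probability at most $|z|/(b\tau)\le z^2/(b\tau^2)$. Thus
$$\mathbb E|Z|_0\le\|\Delta'\|_F^2/(b\tau^2)\le sm/(6b).$$
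If $b=1$, the rounding error has norm at most $\sqrt6c_0$ by (F3). If $b\ge2$, then $\ell<s\le r$ and $b\tau\le2c_0/\sqrt{r\ell}$. In that case (F4), with $u=b\tau$ and $v=3r(b\tau)^2$, bounds the expected norm by an absolute multiple of $c_0$.

By Markov's inequality, some outcome is within three times both expectations. For it, $|Z|_0\le sm/(2b)=sm_{t+1}$ and $\|\Delta-Z\|\le C_*c_0$. This is (5) at round $t+1$.

In the last round $m=1$, so Step 2 bounds every column and gives $\|\Delta\|\le c_0$. Now (3) proves (4). ∎

#### B.2.2 Version (b)

Let $d=W_j-\Pi_j$, so that $|d|_1\le2\Lambda$. Optimality and (F1) give
$$\|Xd\|^2/N\le2|d|_1\,|X^\top\epsilon A^{-1}/N|_\infty\le C\Lambda\sqrt{\ell/N}.$$
By (F1), $X/\sqrt N$ is bounded above and below on $k$-sparse vectors for $k=\lfloor cN/\ell\rfloor$. Split $d$ into blocks of $k$ coordinates in decreasing order of size. The norms of all blocks after the first sum to at most $|d|_1/\sqrt k$. Hence $\|Xd\|/\sqrt N\ge c\|d\|-C|d|_1/\sqrt k$, and
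$$\|d\|^2\le C\Lambda\sqrt{\ell/N}+C\Lambda^2\ell/N\le\eta^2/(hs).$$
Cauchy–Schwarz gives (4). ∎

#### B.2.3 Version (c)

Let $\eta_1=c_1/(s^3r)$, with $c_1$ a small constant. We use $O(\ell^2)$ fresh batches. Put $\nu=\sqrt{\ell/N}$. By condition (c), $s\sqrt r\,\nu$ is an arbitrarily small multiple of $\eta_1$.

Call column $i$ of an estimate $\hat\Theta$ *good* if its support lies in that of $\Theta_i$ and $\|\hat\Theta_i-\Theta_i\|\le\eta_1/\sqrt r$. We maintain an estimate whose columns are $2s$-sparse with norm at most $3M$, and of which at most $m$ are bad. Start with $\hat\Theta=0$ and $m=p$. Each round below halves $m$. Once $m<1$, return $\Pi(\hat\Theta)$, which satisfies (4) by (F3) and (3).

For the analysis, let $\Theta^\circ$ be $\hat\Theta$ with its bad columns replaced by the true ones. Put $Z=\Theta^\circ-\hat\Theta$ and $\Pi^\circ=\Pi(\Theta^\circ)$. By (F3), $\|\Theta^\circ-\Theta\|\le\eta_1$. Thus $\|\Pi^\circ-\Pi\|\le C\eta_1$, and Lemma B.1 applies to $\Theta^\circ$.

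*Step 1: predict.* This step is related to Wold's fix-point method [17]. Let $\rho=1/(64M^8)$, let $C_3\ge16M^4$ be a large constant, and start at $W=0$. Given $W$, put $F=W-D_W\hat\Theta$. On a fresh batch, minimize
$$2\langle X^\top(XW-Y)/N,\,H\rangle+M\|H\|_F^2$$
over matrices $H=-\rho F\hat A^\top+[F,D_W]V$ with $|V|_1\le C_3sm$ and $\|W+H\|\le C_3$. Replace $W$ by $W+H$, and repeat $O(\ell)$ times.

We compare $H$ with
$$H^\circ=-\rho(W-\Pi^\circ)A^\circ A^{\circ\top}=-\rho F\hat A^\top+\rho FZ_\Gamma^\top+\rho D_WZA^{\circ\top},$$
where $Z_\Gamma$ is the upper block of $Z$. The second equality uses $(W-\Pi^\circ)A^\circ=F-D_WZ$ and $A^\circ=\hat A-Z_\Gamma$.

The matrix $H^\circ$ is feasible. Indeed, $Z$ has at most $m$ nonzero columns, and all columns of $Z$ and $A^\circ$ have $\ell_1$ norm at most $C\sqrt s$. So $|Z_\Gamma|_1+|ZA^{\circ\top}|_1\le Csm$. Moreover,
$$\|W+H^\circ\|=\|W(I-\rho A^\circ A^{\circ\top})+\rho\Phi^\circ A^{\circ\top}\|\le\Big(1-\frac\rho{4M^2}\Big)C_3+4M^2\rho\le C_3 .$$

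The columns of $[F,D_W]$ have bounded norm. By (F1),
$$\big|[F,D_W]^\top\{X^\top(XW-Y)/N-\Sigma(W-\Pi^\circ)\}\big|_\infty\le C\eta_1 .$$
Let $\mathcal E(W)=\|\Sigma^{1/2}(W-\Pi^\circ)\|_F^2$. Optimality of $H$ yields
$$\begin{aligned}\mathcal E(W+H)&\le\mathcal E(W)+2\langle\Sigma(W-\Pi^\circ),H^\circ\rangle+M\|H^\circ\|_F^2+Csm\eta_1\\&\le\Big(1-\frac\rho{2M^2}+16M^6\rho^2\Big)\mathcal E(W)+Csm\eta_1 .\end{aligned}$$
The factor in parentheses is $1-\rho/(4M^2)$, and $\mathcal E(0)\le Cp$. After $O(\ell)$ updates,
$$R^2:=\|W-\Pi^\circ\|_F^2\le Csm\eta_1, \tag{6}$$
with $C$ independent of $c_1$.

*Step 2: restore conditioning.* Minimize $\|WA'-\Phi'\|_F$ over matrices with $\operatorname{diag}A'=1$, the IV pattern and $\|A'\|,\|\Phi'\|\le2M$. Since $\Theta^\circ$ is feasible,
$$\|D_{\Pi^\circ}(\Theta^\circ-\Theta')\|_F=\|\Pi^\circ A'-\Phi'\|_F\le4MR.$$
Lemma B.1, applied to each column, gives $\|\Theta'-\Theta^\circ\|_F\le CR$.

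Raise the singular values of $A'$ and the column norms of $\Phi'$ to at least $1/(2M)$, keeping the IV pattern. Call the results $\tilde A$ and $\tilde\Phi$. These operations are nearest-point maps in Frobenius norm onto sets containing $A^\circ$ and $\Phi^\circ$, so the errors at most double. By (3), $\tilde W=\tilde\Phi\tilde A^{-1}$ satisfies $\|\tilde W-\Pi^\circ\|_F\le CR$. Also, $|\tilde A_{ii}|\ge1/2$ for all but $CR^2$ indices. Write $D=D_{\tilde W}$.

*Step 3: refit.* On a fresh batch, keep node $j$ if
$$|D^\top X^\top(Y_j-X\tilde W_j)/N|_\infty\le c_2/s,$$
where $c_2$ is a small constant chosen before $c_1$. By (F1) the left side is at most $C(\eta_1+\|\tilde W_j-\Pi_j^\circ\|)$. Hence at most $Cs^2R^2$ nodes are discarded.

For each $i$, solve the Dantzig program [18]
$$\min|v|_1\quad\text{subject to}\quad|D^\top X^\top(Y_i-Uv)/N|_\infty\le C\nu,$$
with $v$ supported on $\mathcal I_i$ and the kept nodes other than $i$.

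Suppose that $|\tilde A_{ii}|\ge1/2$ and that no driver of $i$ was discarded. Then $\Theta_i$ is feasible by (F1), so the error $d=v-\Theta_i$ obeys $|d|_1^2\le8s\|d\|^2$. On the allowed columns, $D^\top X^\top U/N$ is entrywise within $2c_2/s$ of $D^\top\Sigma D$. Lemma B.1 gives
$$(c-16c_2)\|d\|^2\le d^\top D^\top X^\top Ud/N\le C\nu|d|_1 .$$
Thus $\|d\|\le C_4\sqrt s\,\nu$. Delete the entries of $v$ of size at most $C_4\sqrt s\,\nu$. The result has no false entries and has error at most $Cs\nu\le\eta_1/\sqrt r$, so it is good.

These thresholded vectors form the new $\hat\Theta$. Use a zero column whenever the program is infeasible or its thresholded solution violates the sparsity or norm bound. Each discarded node drives at most $r$ others. By (6), the number of bad columns is at most $Crs^2R^2\le Cc_1m\le m/2$. There are $O(\log p)$ rounds, so $O(\ell^2)$ batches suffice. ∎

## C Proofs of the Theorems in the Main Text

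### C.1 Proof of Theorem 4.1

Each of the three conditions implies $n_{\min}\ge C_0s^2\ell$. Assume (4) in every cohort, with $\eta$ and $h$ chosen below. Fix $i$, and put $S=S_i$ and $\theta=\Omega\beta_i$. Since $P_i$ removes the node's own IVs,
$$g=J\theta+\zeta,\qquad\zeta=\Psi^\top\epsilon_i .$$

*Step 1: the Jacobian.* Work in one cohort. Let $u,v$ vanish at $i$ and be supported on a common set of at most $hs$ nodes. Then
$$(P_iXWu)^\top Yv=(P_iXWu)^\top P_iXWv+(P_iXWu)^\top X(\Pi-W)v+(P_iXWu)^\top\epsilon A^{-1}v .$$
Apply (F1) to the subspaces spanned by the relevant columns of $W$, $\Pi$ and $A^{-1}$ and by the coordinates in $\mathcal I_i$. Note that $P_iXWu=X(Wu+u')$ for some $u'$ supported on $\mathcal I_i$, and $\|Wu+u'\|\le C\|u\|$.

By Lemma B.1 and (4), the first term is a symmetric form with eigenvalues in $[cN,CN]$. The second is at most $CN\eta\|u\|\|v\|$ in absolute value, and the third is at most $C\sqrt{Nhs\ell}\,\|u\|\|v\|$.

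The map from $\Omega\beta_i$ to $(\sqrt{n_k}\gamma_i^{(k)})_k$ has the form $I+B$, where $B^2=0$ and $\|B\|^2=\sum_{k<K}n_k/n_K\le M$. This map and its inverse therefore have norm at most $1+\sqrt M$. It sends an $hs$-sparse vector to blocks that are each $hs$-sparse.

Sum over cohorts, taking $\eta$ small and $C_0$ large. There is $\kappa\in(0,1)$, depending only on $M$, such that for $u,v$ supported on any common set of size at most $hs$,
$$v^\top Jv\ge\kappa\|v\|^2,\qquad|u^\top Jv|\le\|u\|\|v\|/\kappa,\qquad\|\Psi v\|\le\|v\|/\kappa. \tag{7}$$
Let $\bar J$ be $J$ with $Y$ replaced by $X\Pi$. It also satisfies (7). On these sets, $\tilde J=J-\bar J$ has norm at most $C\sqrt{hs\ell/n_{\min}}$.

Choose $\mu=\kappa^3$, $\omega=\kappa^4/8$ and $h=12/\omega^2$. By (7), for every set $G$ with $|G|\le hs$,
$$\|(I-\mu J)_{GG}\|\le\sqrt{1-\kappa^4}\le1-4\omega. \tag{8}$$

*Step 2: the oracle estimator.* Let $\theta^o_S=J_{SS}^{-1}g_S$, with $\theta^o$ zero off $S$. Its residual $\zeta^o=g-J\theta^o$ vanishes on $S$. Put $e=\bar J_{SS}^{-1}\zeta_S$.

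Condition on the first halves and on $X$, which determine $\Psi$ and $\bar J$, and suppose these two matrices satisfy (7). Each $e_j$, and each $\zeta_j-\bar J_{jS}e$, has the form $(\Psi v)^\top\epsilon_i$ with $v$ fixed, $|v|_0\le s+1$ and $\|v\|\le C$. By (F2), with high probability all of them are at most $C\sqrt\ell$ in size, and $\|e\|^2\le C(|S|+\ell)$.

The remainder $e'=\theta_S^o-\theta_S-e$ equals $-J_{SS}^{-1}\tilde J_{SS}e$. Hence
$$\|e'\|+|\tilde J_{jS}e|\le C\sqrt{s\ell(s+\ell)/n_{\min}}\le C\sqrt\ell.$$
Also $\zeta_j^o=\zeta_j-\bar J_{jS}e-\tilde J_{jS}e-J_{jS}e'$. With a large enough constant in $\lambda$, we conclude that
$$\|\theta^o-\theta\|^2\le C(|S|+\ell),\qquad|\theta^o-\theta|_\infty\le\lambda,\qquad\mu|\zeta^o|_\infty\le\lambda/2. \tag{9}$$

*Step 3: the iteration.* The map $f_\lambda$ is $(1+\omega)$-Lipschitz and vanishes on $[-\lambda,\lambda]$. It moves no point by more than $\lambda$, and it fixes every $z$ with $|z|\ge2\lambda/\omega$. With $d_t=\theta^t-\theta^o$,
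$$\theta^{t+1}=f_{\lambda_t}\big(\theta^o+\mu\zeta^o+(I-\mu J)d_t\big),\qquad f_{\lambda_t}(\theta^o+\mu\zeta^o)=f_{\lambda_t}(\theta^o).$$

We claim that $\|d_t\|\le\sqrt s\lambda_t/\omega$ and that $\theta^t$ has at most $m=\lceil4s/\omega^2\rceil$ nonzeros outside $S$. This holds at $t=0$ because $\|\theta^o\|\le C\sqrt n$. Assume it at step $t$.

At each nonzero coordinate $j\notin S$ of $\theta^{t+1}$ we have $|((I-\mu J)d_t)_j|>\lambda_t/2$. Suppose there were $m+1$ such coordinates. Apply (8) to their union with $S\cup\operatorname{supp}\theta^t$, which has size at most $s+2m+1\le hs$. This gives $(m+1)\lambda_t^2/4<s\lambda_t^2/\omega^2$, a contradiction.

We may therefore apply (8) on $S\cup\operatorname{supp}\theta^t\cup\operatorname{supp}\theta^{t+1}$, and obtain
$$\|d_{t+1}\|\le(1-3\omega)\|d_t\|+\|f_{\lambda_t}(\theta^o)-\theta^o\|. \tag{10}$$
The last term is at most $\sqrt s\lambda_t$, so $\|d_{t+1}\|\le(1-2\omega)\sqrt s\lambda_t/\omega\le\sqrt s\lambda_{t+1}/\omega$. This proves the claim.

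*Step 4: conclusion.* Define $C_1$ by $C_1\sqrt\ell=3\lambda/\omega$. By (9), $f_\lambda$ moves at most $w_i$ coordinates of $\theta^o$. We have $\lambda_t=\lambda$ after $O(\log n)$ steps. After $O(\log n)$ further steps, (10) gives, for the last two iterates,
$$\|d_t\|\le n^{-1}+\sqrt{w_i}\,\lambda/(3\omega).$$
With (9), this gives $\|\hat\theta-\theta\|^2\le C\{|S|+(1+w_i)\ell\}$, which is at most $C|S|\ell$ when $S\ne\emptyset$. If $S=\emptyset$, all iterates are zero. This proves part 1.

If $w_i=0$, the last two errors are at most $1/n<\lambda/2$. By (8) and (9), the last update sets every coordinate outside $S$ to zero. On $S$ we have $|\hat\theta_j-\theta_j|\le2\lambda<|\theta_j|$. This proves part 2. ∎

### C.2 Proof of Theorem 4.2

We hide a sparse cross-covariance inside a Gaussian mixture, a device familiar from covariance estimation [19]. The network is built so that this cross-covariance carries all the information about the target effect.

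Round $s$ and $r$ down to powers of two. It then suffices to treat $2\le s\le r\le s^{2a}$ and $n\le sr\log s$. Give all cohorts the same law. Put
$$L=\lceil4a\rceil+1,\qquad B=s^L/r\ge sr,\qquad H=sB,\qquad D=400sH^2 .$$

*Step 1: the network.* Take a complete $s$-ary tree of depth $L$, with edges of weight $s^{-1/2}$ directed toward its root $0$. The root drives the target node $1$ with effect $\gamma\in\{\pm1\}$. Add $HD$ source nodes, arranged in $H$ groups of size $D$. This uses at most $s^{C_a}$ nodes. Any others are isolated, with independent standard normal instruments and errors. Every node has one IV, with coefficient 1.

The prior chooses one active source in each group, uniformly and independently. Identify the groups with $[s]\times[B]$ and the leaves with $[r]\times[B]$. For each pair in $[s]\times[r]$, join the two corresponding copies of $[B]$ by an independent uniform perfect matching. In the resulting graph $G$, each group has $r$ neighbors and each leaf has $s$. Each active source drives the neighbors of its group with weight $1/(3\sqrt{sr})$.

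Let $E$ be this source-by-leaf weight matrix. Let $v$ and $w$ be the unit vectors that are constant and positive on the active sources and on the leaves, respectively. Then
$$\|E\|=1/3,\qquad Ew=v/3,\qquad E^\top v=w/3.$$
The degree bounds hold. Since $\|\Gamma\|\le1$ and $\Gamma^{L+3}=0$, we have $\|A\|\le2$ and $\|A^{-1}\|\le L+3$.

*Step 2: the distribution.* Let $x_{\rm src}$ and $o=(z,u,R)\in\mathbb R^{s^L}\times\mathbb R\times\mathbb R$ be jointly Gaussian, each with identity covariance, and with cross-covariance
$$F=\big[E,\ \ v/3,\ \ \tfrac{56}{195}\gamma v\big],\qquad\|F\|^2\le1/3 .$$
Let $\xi=-(8u+w^\top z)/65$. Let $\pi$ be the vector on the tree with entries $s^{-l/2}$ at depth $l$, so that $\|\pi\|^2=L+1$. Define $x_{\rm tree}$ as $\pi\xi/(L+1)$ plus an independent standard Gaussian vector on $\pi^\perp$. Let $x_1$ be an independent standard normal variable. Set
$$y_{\rm src}=x_{\rm src},\qquad y_{\rm leaf}=x_{\rm leaf}+z,\qquad y_1=x_1+R .$$
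The inner nodes of the tree obey their structural equations without error, so $y_0=\xi+w^\top z$.

The remaining errors are $\epsilon_{\rm leaf}=z-E^\top x_{\rm src}$ and $\epsilon_1=R-\gamma y_0$. Direct calculation gives
$$\operatorname{Var}\xi=\tfrac1{65},\quad\operatorname{Cov}(x_{\rm src},\xi)=-\tfrac3{65}v,\quad\operatorname{Cov}(z,\xi)=-\tfrac1{65}w,$$
$$\operatorname{Cov}(x_{\rm src},y_0)=\tfrac{56}{195}v,\quad\operatorname{Cov}(\xi,y_0)=0.$$
Thus both errors are uncorrelated with $x_{\rm src}$ and $\xi$, and hence independent of $x$.

The matrix $\Sigma$ is the identity outside the span of $v$ and $\pi$. On that span the variances are $1$ and $1/(65(L+1))$, and the squared correlation is $9/65$. The error covariance is bounded. So the assumptions hold with $M=O(L)$.

The observed data are a function of $(x_{\rm src},o)$ and independent noise, and this function does not depend on the parameters. It therefore suffices to consider $n$ copies of $(x_{\rm src},o)$.

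*Step 3: indistinguishability.* Let $\mathbb P_0$ be the law of these copies when $F=0$, and let $\bar{\mathbb P}_\gamma$ be their mixture law under the prior. For two independent draws $F,F'$ with the same $\gamma$, Gaussian integration gives
$$1+\chi^2(\bar{\mathbb P}_\gamma,\mathbb P_0)=\mathbb E\det(I-FF'^\top)^{-n}.$$
Let $O$ be the set of groups in which both draws choose the same source. Let $c_{jk}$ count the leaves adjacent to group $j$ in $G$ and to group $k$ in $G'$. The determinant equals $\det(I-Q)$, where $Q$ is indexed by $O$ and
$$Q_{jk}=\frac{c_{jk}}{9sr}+\frac{1/9+(56/195)^2}{H}\le\frac{c_{jk}+2}{9sr}.$$
We have $\|Q\|\le1/3$. Since $\sum_kc_{jk}\le sr$, the row sums of $Q$ are also at most $1/3$. Expanding the logarithm gives
$$-\log\det(I-Q)\le\operatorname{tr}Q+\|Q\|_F^2\le\frac43\sum_{j\in O}\max_kQ_{jk}\le\frac1{sr}\sum_{j\in O}\Big(1+\max_kc_{jk}\Big).$$
As $n\le sr\log s$, it follows that
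$$\det(I-Q)^{-n}\le s^{|O|}\sum_{f:O\to[H]}s^{\sum_{j\in O}c_{jf(j)}} .$$

Condition on $O$ and $G'$, and fix $f$. The last exponent counts the edges of $G$ in a fixed set of $r|O|$ pairs. A uniform matching contains $k$ specified pairs with probability at most $(B-k)!/B!\le(e/B)^k$, and by independence the bound $(e/B)^k$ holds for $G$ as well. Expanding the product $\prod\{1+(s-1)\mathbf 1_{\rm edge}\}$ gives
$$\mathbb E\,s^{\sum_jc_{jf(j)}}\le(1+es/B)^{r|O|}\le16^{|O|}.$$
Since $|O|\sim\operatorname{Bin}(H,1/D)$,
$$1+\chi^2\le\mathbb E(16sH)^{|O|}\le\exp(16sH^2/D)=e^{1/25}.$$
Each mixture is thus within total variation distance $0.11$ of $\mathbb P_0$. Any test of the sign of $\gamma$ has average error at least $(1-0.22)/2>1/3$. ∎

The separation described in Section 4 uses Steps 1 and 2 with $r=s$ a power of two and any $L\ge3$. There $|\Pi_0|_1\ge|w|_1=s^{L/2}$. The only nonzero block of $\mathbb E\,xy_0$ is $\frac{56}{195}v$, and $|v|_\infty=s^{-L/2}$.

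### C.3 Proof of Theorem 4.3

Take $\Phi=I$ and standard Gaussian $x,\epsilon$, and allow edges only into node 1. The sparse Varshamov–Gilbert bound [22] gives at least $\exp\{cs\log(pK)\}$ binary vectors in $\mathbb R^{K(p-1)}$ of weight $s$, with pairwise Hamming distance at least $s/2$. Let $\theta=\Omega\beta_1$ range over these vectors multiplied by $t=c_3\sqrt{\log(pK)}$.

For small $c_3$, each $\|\gamma_1^{(k)}\|\le1$, so Assumption 2 holds. Since $y_{-1}\sim N(0,2I)$, the Kullback–Leibler divergence between two of these models is
$$\sum_kn_k\|\gamma_1^{(k)}-\gamma_1'^{(k)}\|^2\le(1+\sqrt M)^2\|\theta-\theta'\|^2\le Cc_3^2s\log(pK).$$
For small $c_3$ and large $p$, Fano's inequality shows that no procedure identifies the model with average probability above $1/2$. A correct sign vector would identify it, and so would an estimate with $\|\hat\theta-\theta\|^2<st^2/8$. Both claims follow. ∎

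## D Limitations

Our guarantees concern Algorithm 1, not the original NetANOVA estimator, and we report no numerical experiments. The tuning uses bounds on $M$, $s$ and $r$, or on $M$ and $\Lambda$ for version (b).

Assumption 2 replaces Assumptions B.1–B.4 of [1] but is not a formal consequence of them. In particular, [1] lets the largest eigenvalue of $\Sigma$ grow and imposes a restricted eigenvalue condition directly.

Version (a) takes exponential time, and the exponents in (c) are not optimized. We do not know whether a polynomial-time method reaches the threshold $sr$. When the degrees are smaller than every power of $p$, logarithmic factors separate our upper and lower bounds on the sample size.
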